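# Near-Maximal Stochastic Interaction by Local Learning in Directed Acyclic Networks with Large State Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

According to Ay's hypothesis of invariant maximization of interaction (IMI), learning maximizes the stochastic interaction of the neurons. For two layers this global optimization is known to be local. We treat arbitrary directed acyclic networks with finite state sets and unconstrained kernels. We construct a learning rule that uses only information from within distance $O(\varepsilon^{-4})$ of each neuron and attains, in expectation, the fraction $1-\varepsilon$ of the global maximum. This distance does not depend on the size, depth or degrees of the network. We assume that every internal neuron can receive and emit at least a constant times $D\varepsilon^{-2}$ nats, where $D$ measures the irregularity of the input distribution. Neither the large state sets nor the dependence on the input can be omitted, and a distance of order $1/\varepsilon$ is necessary. Without feedback, the best fraction that can be guaranteed is exactly one half, up to an additive constant per neuron. Neurons that simply maximize their own information flow can end up with an arbitrarily small fraction. The construction rests on a description of the asymptotically attainable local information flows by a polytope.

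*Key words and phrases.* Stochastic interaction, Infomax principle, local learning, directed acyclic networks, random coding.

## 1 Introduction

A neuron has access to a small part of the network in which it works. A first principle of learning that refers to the whole network must therefore explain how its optimum can be found locally. For the single neuron, the experiments of Laughlin (1981) and the simulations of Linsker (1988) point to the maximization of the information received from its inputs. Ay (2002) proposed the *stochastic interaction*, or multi-information, as the global counterpart of this quantity.

Ay showed that in a directed acyclic network the interaction is, up to a constant, the sum of the local information flows. For networks without hidden neurons he deduced that global and local optimization are equivalent. A hidden neuron, however, also affects the flows of all its descendants. The first problem listed in his paper asks for local learning rules that optimize the interaction in general directed acyclic networks.

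Later work described the maximizers in the absence of a network constraint (Ay & Knauf, 2006; Merkh & Montúfar, 2019). Wennekers and Ay (2005) studied a learning rule for a temporal version of interaction, and Ay (2020) investigated the locality of the Fisher metric in deep networks. For other objectives, layerwise learning has been successful in experiments (Löwe, O'Connor, & Veeling, 2019), and its limitations have been analyzed by Baldi and Sadowski (2016) and by Wu, Liu, and Chen (2026). We know of no published result that compares a local rule with the *global maximum* of interaction in general networks with hidden neurons.

The present paper makes this comparison for unconstrained kernels. If each neuron maximizes its own flow, almost all of the possible interaction can be lost. If each neuron does the same while reserving half of its capacity for noise, one half of the maximum is obtained in every network, up to two nats per neuron. No rule without feedback guarantees more.

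Our main theorem says that feedback over a bounded distance closes the remaining gap to any prescribed accuracy. It assumes that each neuron can receive and emit sufficiently much information, relative to the irregularity of the input. This is the case when a state is an activity pattern in a long time window with independent, identically distributed inputs. The distance depends on the accuracy alone, and each neuron learns only one number, its gain.

The proof reduces the optimization to a packing linear program. For general programs of this kind, no bounded distance suffices even for a constant-factor approximation (Kuhn, Moscibroda, & Wattenhofer, 2016). Ours is exceptional because a little noise in every neuron screens off distant parts of the network and also limits the effective degrees.

Section 2 fixes the setting. Section 3.1 treats learning without feedback, Section 3.2 determines the attainable flows, and Section 3.3 contains the learning rule and the necessity of its assumptions. Section 4 discusses the results and some open problems. The proofs are collected in the Appendix.

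## 2 Preliminaries: Networks and Learning Rules

**(i) Adapted distributions:** Let $N=(V,E)$ be a finite directed acyclic graph, with a finite state set $\Omega_v$ for each neuron $v$. We write $\mathrm{pa}(v)$ for the set of parents of $v$, and $\mathrm{pa}(T):=\bigcup_{v\in T}\mathrm{pa}(v)$. The *periphery* $\partial$ consists of the neurons without parents. The set $W:=V\setminus\partial$ of *internal* neurons is assumed to be non-empty. An input distribution $p^\partial$ and kernels $K_v$, $v\in W$, define

$$p(\omega)=p^\partial(\omega_\partial)\prod_{v\in W}K_v(\omega_v\,|\,\omega_{\mathrm{pa}(v)}).$$

For fixed $p^\partial$, let $\mathcal C$ be the set of all such distributions. The random state of $A\subset V$ is denoted by $X_A$, and entropies are measured in nats. The stochastic interaction is $I_p^V:=\sum_{v}H_p(v)-H_p(V)$. By Proposition 3.6 of Ay (2002), every $p\in\mathcal C$ satisfies

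$$I_p^V=I^\partial_{p^\partial}+J(p),\qquad J(p):=\sum_{v\in W}I_p\big(v;\mathrm{pa}(v)\big).$$

The first term is a non-negative constant, so we work with $J$ and put $J_{\max}:=\max_{\mathcal C}J$. The summands of $J$ are the *local flows*.

**(ii) Bandwidth and irregularity:** For $s\in\mathbb R^W$ and $T\subset W$ we write $s(T):=\sum_{u\in T}s_u$. The *capacity* of $v\in W$ is $c_v:=\ln|\Omega_v|$. For $A\subset\partial$, let $H(A)$ be the entropy of $X_A$ under $p^\partial$. The set function

$$\kappa(B):=H(B\cap\partial)+c(B\cap W),\qquad B\subset V,$$

is monotone and submodular, and $H_p(B)\le\kappa(B)$ for all $p\in\mathcal C$. The *bandwidth* of $v$ is

$$b_v:=\min\{c_v,\ \kappa(\mathrm{pa}(v))\}.$$

Let $H_{1+\lambda}(A):=-\lambda^{-1}\ln\mathbb E\,p^\partial(X_A)^\lambda$ be the Rényi entropy, where $p^\partial(\cdot)$ also denotes marginal probabilities. The *irregularity* of the input is the least $D\ge1$ such that

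$$H_{1+\lambda}(A)\ge(1-D\lambda)H(A)\qquad\text{for all }A\subset\partial,\ 0<\lambda\le1.\tag{1}$$

It is finite, because $H_{1+\lambda}(A)$ extends smoothly to $\lambda=0$ with value $H(A)$, and vanishes if $H(A)=0$. It equals $1$ if all marginals are uniform on their supports. For independent groups of input neurons it is the maximum of the values of the groups.

The *$n$-th extension* of a network has the state sets $\Omega_v^n$, and its input consists of $n$ independent samples from $p^\partial$. Its kernels are arbitrary. Passing to it multiplies $c$, $\kappa$ and $b$ by $n$ and leaves $D$ unchanged.

**(iii) Learning rules:** Each neuron carries an independent uniform random seed. The *view* of a set $U\subset V$ consists of the subgraph induced on $U$ with its peripheral neurons marked, the state sets and seeds in $U$, and the input distribution on $U\cap\partial$.

A rule has *range $R$* if it determines each $K_v$ from the view of the ball of radius $R$ around $v$, where distances ignore the direction of the edges. A rule is *feed-forward* if it determines $K_v$ from the view of $v$ and all its ancestors. In both cases the same measurable prescription is used in all networks, and it does not refer to names of neurons. Expectations of flows and of $J$ are taken over the seeds.

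**Remark 2.1.** Range $R$ corresponds to $R$ rounds of communication along the synapses, in both directions, as in the model of Linial (1992). The length of the messages and the computation within a neuron are not restricted. As in the gradient formulation of Ay (2002), the rules are stated in terms of distributions rather than samples.

## 3 Local Maximization of Global Interaction

### 3.1 Learning without Feedback

One hidden layer is enough to separate the local from the global optimum.

**Example 3.1.** Let $m,q\ge2$ and $c:=\ln q$. The network $A_m$ has one peripheral neuron $x$, uniformly distributed on $q$ states, and neurons $u_1,\dots,u_m$ with $q$ states and parent $x$. The network $B_m$ has $m$ further neurons with $q^m$ states, each with the parents $u_1,\dots,u_m$.

In $A_m$ we have $J_{\max}=mc$. In $B_m$ we have $J_{\max}\ge m^2c$, since the $u_i$ may emit independent uniform noise which the last layer copies. For arbitrary kernels put $\rho:=\sum_iH_p(u_i\,|\,x)$. The flows of the $u_i$ sum to at most $mc-\rho$, and $H_p(u_1,\dots,u_m)\le c+\rho$. Hence

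$$\frac J{J_{\max}}\le1-\frac\rho{mc}\quad\text{in }A_m,\qquad\quad\frac J{J_{\max}}\le\frac2m+\frac\rho{mc}\quad\text{in }B_m.\tag{2}$$

If every neuron maximizes its own flow, then $\rho=0$, and $B_m$ reaches at most the fraction $2/m$ of its maximum.

Without feedback, the $u_i$ cannot tell which of the two networks they belong to. The compromise $\rho=mc/2$ has a counterpart in every network.

**THEOREM 3.2.** *(i) Consider any network and input distribution. Let $p\in\mathcal C$ be such that each $K_v$ maximizes the flow of $v$, for the given distribution of its parents, among the kernels whose entries are all at most $|\Omega_v|^{-1/2}$. Then*

$$I_p\big(v;\mathrm{pa}(v)\big)\ge\tfrac12I_{p'}\big(v;\mathrm{pa}(v)\big)-2\qquad\text{for all }v\in W,\ p'\in\mathcal C.$$

*In particular, this feed-forward rule gives $J(p)\ge\frac12J_{\max}-2|W|$.*

*(ii) For every feed-forward rule and all $m,q\ge2$, one of the networks $A_m$, $B_m$ has $\mathbb EJ\le(\frac12+\frac1m)J_{\max}$.*

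Since $q$ is arbitrary in (ii), the factor $\frac12$ cannot be improved by allowing a larger additive constant.

### 3.2 The Polytope of Local Flows

A set $T\subset W$ is a *cluster with root* $v\in T$ if every neuron of $T$ is joined to $v$ by a directed path inside $T$. Its *depth* is the largest distance to the root, measured along such paths. Note that $T\setminus\{v\}\subset\mathrm{pa}(T)$ and $v\notin\mathrm{pa}(T)$. We define

$$\mathcal F:=\big\{s\in\mathbb R^W:\ 0\le s\le c,\ \ s(T)\le\kappa(\mathrm{pa}(T))\text{ for all clusters }T\big\},\qquad L:=\max_{s\in\mathcal F}s(W).$$

To realize the points of $\mathcal F$ we use a model with one parameter per neuron. Suppose $q_v:=|\Omega_v|\ge2$, and identify $\Omega_v$ with the integers modulo $q_v$. Each $v\in W$ draws an independent, uniformly random *table* $f_v:\Omega_{\mathrm{pa}(v)}\to\Omega_v$, which then stays fixed. Its response is

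$$X_v=f_v(X_{\mathrm{pa}(v)})+\xi_v,\qquad\Pr(\xi_v=j)=\frac{e^{-\beta_vj}}{Z_v},\quad j=0,\dots,q_v-1,\tag{3}$$

with independent noise variables $\xi_v$ and normalizing constants $Z_v$. As the *gain* $\beta_v$ runs through $[0,\infty)$, the *signal level* $\sigma_v:=c_v-\ln Z_v$ increases through $[0,c_v)$. We use $\sigma_v$ as the parameter. The flows are computed for fixed tables and are therefore random variables.

**THEOREM 3.3.** *(i) The vector of local flows of every $p\in\mathcal C$ lies in $\mathcal F$. In particular, $J_{\max}\le L$.*

*(ii) Let $k\ge2$, and assume $c_v\ge k^2D$ for all $v\in W$. For every $s\in\mathcal F$, the model (3) with signal levels $\sigma=(1-\frac1k)s$ satisfies*

$$\mathbb E\,I\big(v;\mathrm{pa}(v)\big)\ge\sigma_v-2kD\qquad\text{for all }v\in W.$$

The error in (ii) does not grow with the number of ancestors of $v$. This will make the main theorem uniform in the network.

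**COROLLARY 3.4.** *Assume $|\Omega_v|\ge2$ for all $v\in W$. The set of flow vectors of the $n$-th extension, divided by $n$, converges to $\mathcal F$ in the Hausdorff distance. The corresponding maxima $J_{\max}/n$ converge to $L$.*

The inequalities defining $\mathcal F$ involve clusters of arbitrary depth. The next statement shows that the deep ones matter little.

**PROPOSITION 3.5 (SCREENING).** *Let $k\ge1$ be an integer and $0\le s\le c$. If $s(T)\le\kappa(\mathrm{pa}(T))$ holds for all clusters of depth less than $k$, then $\frac k{k+1}s\in\mathcal F$.*

For $k=1$ this gives $b/2\in\mathcal F$. Every $s\in\mathcal F$ satisfies $s\le b$, and so

$$\tfrac12b(W)\le L\le b(W).\tag{4}$$

### 3.3 Learning with Feedback of Bounded Range

Fix an integer $k\ge2$. Let $U_v$ consist of $v$ and all internal neurons from which $v$ is reached by a directed path of length less than $k$. For tentative signal levels $0\le s\le c$, define the *overload* of $v$ by

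$$o_v(s):=\max\Big\{0,\ \max_T\big[s(T)-\kappa(\mathrm{pa}(T))\big]\Big\},$$

where $T$ runs through the clusters with root $v$ that are contained in $U_v$. If $o_v(s)>0$, let $T_v(s)$ be a maximizing cluster that is minimal with respect to inclusion. It is unique by Lemma 5.1. Otherwise put $T_v(s):=\emptyset$.

**The alarm rule.** Put $a:=(1-\frac1k)b$ and start with $s^0:=0$.

1. At time $t$, every $v\in W$ sends an alarm to the members of $T_v(s^t)$. A neuron $u$ that receives $\nu_u^t$ alarms sets
$$s_u^{t+1}:=\Big[s_u^t+\frac{b_u}{k^2}\,(1-\nu_u^t)\Big]_0^{a_u},\tag{5}$$
where the bracket denotes the nearest point of $[0,a_u]$.
2. Let $\bar s$ be the average of $s^0,\dots,s^{k^3-1}$. Neuron $v$ adopts the kernel (3) with signal level
$$\sigma_v:=\big(1-\tfrac1k\big)^2\big(\bar s_v-o_v(\bar s)\big).$$

**THEOREM 3.6.** *Let $k\ge12$. The alarm rule has range $2k^4$. In every directed acyclic network with*

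$$b_v\ge k^2D\qquad\text{for all }v\in W,\tag{6}$$

*it attains*

$$\mathbb EJ\ge\Big(1-\frac{11}k\Big)J_{\max}.$$

If all bandwidths of a network are positive, then (6) holds in its $n$-th extension as soon as $n\ge k^2D/\min_vb_v$. In words, the theorem says:

*When the bandwidths are large, global maximization of interaction reduces, to any given accuracy, to local gain control. Each neuron raises its gain until nearby neurons report that their inputs lack variability.*

We finally show that the range must grow with the accuracy, and that an assumption of the type (6) is needed.

**THEOREM 3.7.** *There is an absolute constant $\delta>0$ such that the following holds for all integers $R\ge1$ and $q\ge2$ and every rule of range $R$.*

*(i) There is a network with $D=1$ and all $b_v\ge\ln q$ in which $\mathbb EJ\le\big(1-\frac1{8R+9}\big)J_{\max}$.*

*(ii) There is a network with $D=1$ and at most four states per neuron in which $\mathbb EJ\le(1-\delta)J_{\max}$, and $J_{\max}>0$.*

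*(iii) If $D$ is not restricted, there is a network with all $b_v\ge\ln q$ in which $\mathbb EJ\le\frac9{10}J_{\max}$.*

## 4 Discussion

### 4.1 More on the IMI Hypothesis

The additive decomposition of the interaction suggests that it is enough for each neuron to optimize its own term. Example 3.1 shows that this fails as soon as there is a hidden layer. Noise in a hidden neuron is paid for once, in its own flow, but it can increase the flows of many descendants.

Under assumption (6), Theorem 3.6 shows that this trade-off is essentially all that has to be coordinated. The tables may be drawn without any knowledge of the input distribution, and only the gains need to be adapted. This also bears on Ay's question about low-dimensional models for the IMI optimization: for fixed tables, (3) has just $|W|$ parameters.

### 4.2 Open Problems and Comments

**(i) The optimal range:** For large bandwidths, the least relative loss at range $R$ lies between the orders $R^{-1}$ and $R^{-1/4}$. We have not determined the exponent.

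**(ii) Constrained kernels:** We compare with the maximum over all kernels, and our rules may use any kernel. The proof needs only that the entries of each table are uniform and pairwise independent. For states that are bit strings, random affine maps over $\mathbb F_2$ therefore suffice. We make no claim about perceptrons, or about the number of samples needed to estimate the input entropies.

**(iii) Recurrent networks:** A recurrent network run for finitely many time steps unfolds into an acyclic one. If (6) holds there, Theorem 3.6 applies with a range that is independent of the number of steps. The resulting kernels depend on time. We leave the case of time-homogeneous kernels open.

## 5 Appendix: Proofs

**PROOF OF THEOREM 3.2.** (i) Fix $v$ and put

$$A:=\mathrm{pa}(v)\cap\partial,\qquad h:=c(\mathrm{pa}(v)\cap W)-\ln p^\partial(X_A),\qquad M:=\mathbb E\min\{h,c_v\}.$$

The number $M$ does not depend on the kernels.

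Consider $p'\in\mathcal C$. The event $G:=\{h\le c_v\}$ is determined by the parents of $v$. Given $G$, their entropy is at most $\mathbb E(h\,|\,G)$, because conditioning on $G$ only increases the probabilities of the values of $X_A$ that belong to $G$. Given the complement of $G$, the entropy of $v$ is at most $c_v$. Conditioning on the indicator of $G$ thus yields

$$I_{p'}\big(v;\mathrm{pa}(v)\big)\le\ln2+M.\tag{7}$$

Now let $\pi$ be the distribution of $Y:=X_{\mathrm{pa}(v)}$ under $p$. Generate the neurons in topological order. Each internal parent $u$ takes a prescribed value with conditional probability at most $e^{-c_u/2}$. Hence $\pi(Y)\le e^{-h/2}$.

Put $q:=|\Omega_v|$, $r:=\lceil\sqrt q\,\rceil$ and $\ell:=\lfloor q/r\rfloor$. Since $q\ge r$ and $q>(r-1)^2$, we have $\ell\ge\max\{1,r-2\}\ge\sqrt q/3$. For a uniformly random map $f:\Omega_{\mathrm{pa}(v)}\to\{1,\dots,\ell\}$, Jensen's inequality gives

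$$\mathbb E_fH(f(Y))\ge-\mathbb E\ln\big(\pi(Y)+1/\ell\big)\ge-\mathbb E\ln\big(e^{-h/2}+3e^{-c_v/2}\big)\ge\tfrac12M-\ln4.$$

Choose a map $f$ that satisfies this bound, and $\ell$ disjoint blocks of size $r$ in $\Omega_v$. Let $v$ respond uniformly on block number $f(Y)$. This kernel is admissible, and its flow is $H(f(Y))$. Together with (7) and $\frac52\ln2<2$, this proves (i).

(ii) Under a feed-forward rule, $\mathbb E\rho$ is the same in $A_m$ and $B_m$. Take expectations in (2) and add the two inequalities. □

**PROOF OF THEOREM 3.3.** (i) Let $s$ be the flow vector of $p$. Then $0\le s\le c$ and $H_p(u\,|\,\mathrm{pa}(u))\le c_u-s_u$. Let $T$ be a cluster with root $v$. Apply the chain rule to $\mathrm{pa}(T)$, taking first $\mathrm{pa}(T)\setminus T$ and then $T\setminus\{v\}$ in topological order. Each neuron of $T\setminus\{v\}$ is preceded by all its parents, so

$$s_v\le H_p(\mathrm{pa}(T))\le\kappa(\mathrm{pa}(T)\setminus T)+\sum_{u\in T\setminus\{v\}}(c_u-s_u)=\kappa(\mathrm{pa}(T))-s(T\setminus\{v\}).$$

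(ii) We compare two runs of the network, as is done in random network coding (Ahlswede, Cai, Li, & Yeung, 2000; Avestimehr, Diggavi, & Tse, 2011). The use of Rényi entropies follows the hashing estimate of Hayashi (2011).

*Step 1: the noise.* The largest probability of $\xi_v$ is $e^{\sigma_v-c_v}$, and $H(\xi_v)=\ln Z_v+\beta_v\mathbb E\xi_v$. For $\beta_v>0$, comparison with the untruncated geometric distribution gives $\beta_v\mathbb E\xi_v\le\beta_v/(e^{\beta_v}-1)\le1$. Hence, for all tables,

$$H(X_v)-c_v+\sigma_v-1\ \le\ I\big(v;\mathrm{pa}(v)\big)\ \le\ \sigma_v.\tag{8}$$

It suffices to prove $c_v-\mathbb EH(X_v)\le kD\ln2$.

*Step 2: two runs.* Let $X$ and $X'$ be two runs with the same tables and with independent inputs and noise. Given the tables and $X$, the probability of $X'_v=X_v$ is the marginal probability of the state $X_v$. By Jensen's inequality,

$$c_v-\mathbb EH(X_v)\le\mathbb E\ln\big(e^{c_v}\Pr(X'_v=X_v\,|\,X_\partial)\big).\tag{9}$$

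Say that $u\in V$ *agrees* if $X_u=X'_u$, and that $u\in W$ is *locked* if all its parents agree. Reveal both inputs, and then the pairs $(X_u,X'_u)$ in topological order. The table and the noise of $u$ are independent of everything revealed before $u$. A locked neuron therefore agrees with conditional probability at most $e^{\sigma_u-c_u}$. An unlocked neuron reads two different entries of its table, so it agrees with conditional probability $e^{-c_u}$.

Suppose that $v$ is locked and agrees. Let $T$ be the set of locked neurons that reach $v$ through locked neurons. This is a cluster with root $v$. Put $A_T:=\mathrm{pa}(T)\cap\partial$ and $W_T:=\mathrm{pa}(T)\cap W$. Then all neurons of $A_T$ agree, all neurons of $T$ are locked and agree, and all neurons of $W_T\setminus T$ are unlocked and agree. For a given $T$, the probability of these events, conditional on $X_\partial$, is at most

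$$p^\partial(X_{A_T})\prod_{u\in T}e^{\sigma_u-c_u}\prod_{u\in W_T\setminus T}e^{-c_u}=e^{-c_v}\alpha_T,\qquad\alpha_T:=p^\partial(X_{A_T})\,e^{\sigma(T)-c(W_T)}.$$

The probability that $v$ is unlocked and agrees is at most $e^{-c_v}$.

Put $\lambda:=1/(kD)$. By (9), the subadditivity of $t\mapsto t^\lambda$ and Jensen's inequality,

$$c_v-\mathbb EH(X_v)\le\mathbb E\ln\Big(1+\sum_T\alpha_T\Big)\le\frac1\lambda\ln\Big(1+\sum_T\mathbb E\alpha_T^\lambda\Big),\tag{10}$$

where $T$ runs through all clusters with root $v$.

*Step 3: the sum over clusters.* Since $s\in\mathcal F$, inequality (1) gives $\sigma(T)\le H_{1+\lambda}(A_T)+(1-\frac1k)c(W_T)$. With $c_u\ge k^2D$ we obtain

$$\mathbb E\alpha_T^\lambda\le e^{-\lambda c(W_T)/k}\le2^{-|W_T|}.$$

Mark $v$, and mark every other internal neuron independently with probability $\frac12$. The marked neurons that reach $v$ through marked neurons form a cluster. It equals $T$ exactly when $T\setminus\{v\}$ is marked and $W_T\setminus T$ is unmarked, which has probability $2^{-|W_T|}$. Thus $\sum_T2^{-|W_T|}=1$, and the right-hand side of (10) is at most $kD\ln2$. □

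**PROOF OF COROLLARY 3.4.** The polytope of the $n$-th extension is $n\mathcal F$, and it contains all flow vectors by Theorem 3.3 (i). Fix $k\ge2$ and let $n\ge k^2D/\min_vc_v$. For $s\in\mathcal F$ take $\sigma=(1-\frac1k)ns$. The differences $\sigma_v-I(v;\mathrm{pa}(v))$ are non-negative by (8). By Theorem 3.3 (ii), their sum is at most $2kD|W|$ for some choice of tables. Divide by $n$, and let first $n$ and then $k$ tend to infinity. □

**PROOF OF PROPOSITION 3.5.** We remove one layer and average over its position, as in the shifting technique of Baker (1994). Let $T$ be a cluster, and let $T_j$ be the set of its neurons at distance $j$ from the root inside $T$. Write $T_{<j}$ and $T_{>j}$ for the corresponding unions.

For $0\le j\le k$, the set $T_{<j}$ is empty or a cluster of depth less than $k$. A neuron of $T_{>j}$ cannot be a parent of a neuron of $T_{<j}$. So $\mathrm{pa}(T_{<j})$ and $T_{>j}\subset W$ are disjoint subsets of $\mathrm{pa}(T)$, and

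$$\kappa(\mathrm{pa}(T))\ge\kappa(\mathrm{pa}(T_{<j}))+c(T_{>j})\ge s(T)-s(T_j).$$

Averaging over $j=0,\dots,k$ gives $\kappa(\mathrm{pa}(T))\ge\frac k{k+1}s(T)$. □

The following lemma removes the dependence on the degrees in Theorem 3.6. It confines all alarms ever sent by $v$ to one set of small total bandwidth. Its first part is an instance of the monotonicity argument of Topkis (1978).

**LEMMA 5.1.** *If $0\le s\le s'\le c$, then $T_v(s)\subset T_v(s')$, for any choice of the minimal maximizers. Moreover, $b(T_v(a))\le kb_v$.*

**PROOF.** For an arbitrary set $T$ with $v\in T\subset U_v$, put

$$\Gamma(T):=\mathrm{pa}(T)\cup(T\setminus\{v\}),\qquad g(T):=\kappa(\Gamma(T)),\qquad e(T,s):=s(T)-g(T).$$

For clusters we have $\Gamma(T)=\mathrm{pa}(T)$. The map $\Gamma$ preserves unions, and $\Gamma(T\cap T')\subset\Gamma(T)\cap\Gamma(T')$. Since $\kappa$ is monotone and submodular, $g$ is submodular.

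Let $T^\circ$ be the cluster of those neurons that reach $v$ inside $T$. The sets $\mathrm{pa}(T^\circ)$ and $T\setminus T^\circ$ are disjoint subsets of $\Gamma(T)$. Hence $g(T)\ge g(T^\circ)+c(T\setminus T^\circ)$, and $e(T,s)\le e(T^\circ,s)$ whenever $s\le c$. A maximizing cluster therefore maximizes $e(\cdot,s)$ among all sets $T$ under consideration.

We may assume that $T:=T_v(s)$ is non-empty. Then $o_v(s')\ge o_v(s)>0$, so $T':=T_v(s')$ is non-empty as well. We have

$$\begin{aligned}e(T\cap T',s)-e(T,s)&=g(T)-g(T\cap T')-s(T\setminus T')\\&\ge g(T\cup T')-g(T')-s'(T\setminus T')\\&=e(T',s')-e(T\cup T',s')\ \ge\ 0.\end{aligned}$$

Thus $(T\cap T')^\circ$ is a maximizing cluster for $s$. By minimality it equals $T$, and so $T\subset T'$.

Finally, if $T:=T_v(a)$ is non-empty, then

$$\big(1-\tfrac1k\big)b(T)=a(T)>\kappa(\mathrm{pa}(T))\ge c(T\setminus\{v\})\ge b(T)-b_v.$$

This gives $b(T)<kb_v$. □

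**PROOF OF THEOREM 3.6.** *Step 1: the range.* The quantities $o_v(s)$ and $T_v(s)$ are determined by the view and the levels within distance $k$ of $v$, and an alarm travels a distance less than $k$. By induction, $s^t_u$ is determined within distance $2kt$ of $u$. Hence $\sigma_v$ is determined within distance $2k(k^3-1)+k\le2k^4$. The table $f_v$ is drawn from the seed of $v$.

*Step 2: a concave potential.* The function

$$\Phi(s):=s(W)-\sum_{v\in W}o_v(s)$$

is concave. Choose $s^*\in\mathcal F$ with $s^*(W)=L$, and put $z:=(1-\frac1k)s^*$. Then $0\le z\le a$, all overloads vanish at $z$, and $\Phi(z)=(1-\frac1k)L$. By definition, $o_v(z)\ge o_v(s)+(z-s)(T_v(s))$. With $g_u^t:=1-\nu_u^t$ this yields

$$\Phi(z)-\Phi(s^t)\le\sum_{u\in W}g_u^t\,(z_u-s_u^t).\tag{11}$$

*Step 3: a single neuron.* Put $\tau:=k^3$, $\eta_u:=b_u/k^2$ and $d_u:=|\{v:u\in T_v(a)\}|$. By Lemma 5.1,

$$\nu_u^t\le d_u\quad\text{for all }t,\qquad\quad\sum_ub_ud_u=\sum_vb(T_v(a))\le k\,b(W).\tag{12}$$

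Since (5) is a projection onto an interval that contains $z_u$, we have the standard inequality for projected gradient steps (compare Zinkevich, 2003):

$$\eta_ug_u^t(z_u-s_u^{t+1})\le(s_u^{t+1}-s_u^t)(z_u-s_u^{t+1})\le\tfrac12\big[(z_u-s_u^t)^2-(z_u-s_u^{t+1})^2\big].$$

Summation gives

$$\sum_{t<\tau}g_u^t(z_u-s_u^t)\le\frac{b_u^2}{2\eta_u}+\sum_{t<\tau}g_u^t(s_u^{t+1}-s_u^t).$$

The level moves upwards only when $g_u^t=1$, and these moves have total length at most $\eta_u\tau$. It starts at $0$ and stays non-negative, so the downward moves also have total length at most $\eta_u\tau$. During a downward move, $|g_u^t|\le d_u$. The last sum is therefore at most $(1+d_u)\eta_u\tau$.

*Step 4: all neurons.* Average (11) over $t<\tau$. Concavity, Step 3, (12) and (4) give

$$\Phi(z)-\Phi(\bar s)\le\sum_ub_u\Big(\frac1{2k}+\frac{1+d_u}{k^2}\Big)\le\Big(\frac1{2k}+\frac{k+1}{k^2}\Big)b(W)\le\frac2k\,b(W)\le\frac4kL.$$

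Thus $\Phi(\bar s)\ge(1-\frac5k)L$.

*Step 5: the resulting network.* Put $s'_v:=\bar s_v-o_v(\bar s)$, so that $s'(W)=\Phi(\bar s)$. Every cluster $T$ with root $v$ satisfies $\kappa(\mathrm{pa}(T))\ge\bar s(T\setminus\{v\})$. Hence $o_v(\bar s)\le\bar s_v$ and $0\le s'\le\bar s$. If $T$ has depth less than $k$, then $T\subset U_v$ and

$$s'(T)\le\bar s(T)-o_v(\bar s)\le\kappa(\mathrm{pa}(T)).$$

Since $1-\frac1k\le\frac k{k+1}$, Proposition 3.5 shows that $(1-\frac1k)s'\in\mathcal F$. Theorem 3.3 (ii) applies to this vector and gives

$$\mathbb EJ\ge\big(1-\tfrac1k\big)^2\big(1-\tfrac5k\big)L-2kD|W|.$$

By (6) and (4), $2kD|W|\le\frac2kb(W)\le\frac4kL$. Hence $\mathbb EJ\ge(1-\frac{11}k)L$, and $L\ge J_{\max}$ by Theorem 3.3 (i). □

**PROOF OF THEOREM 3.7.** Put $\ell:=2R$ and $c:=\ln q$.

(i) There are two peripheral neurons $x$ and $y$, each uniform on $q$ states. A neuron $u$ has the parent $x$, and two chains of $\ell$ further neurons each start from $u$. All these neurons have $q$ states. For $i=1,2$, a neuron $w_i$ with $q^2$ states has as parents $y$ and the end of the $i$-th chain.

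We compare the input in which $x$ and $y$ are independent with the input in which they are equal. Both have $D=1$. In the first case, copying gives $J_{\max}=(2\ell+5)c$. In the second case, uniform noise at $u$ and copying elsewhere give $J_{\max}\ge(2\ell+4)c$.

No ball of radius $R$ contains both $x$ and $y$. For given seeds the rule therefore chooses the same kernels in both cases. Let $\rho:=H_p(u\,|\,x)$, and let $\rho_i$ be the sum of the entropies $H_p(v\,|\,\mathrm{pa}(v))$ along the $i$-th chain. These numbers are the same in both cases.

In the first case, $J\le(2\ell+5)c-\rho$. In the second, the parents of $w_i$ have entropy at most $c+\rho+\rho_i$, so

$$J\le(c-\rho)+\sum_{i=1}^2\big[(\ell c-\rho_i)+(c+\rho+\rho_i)\big]=(2\ell+3)c+\rho.$$

The two values of $\mathbb EJ$ sum to at most $(4\ell+8)c$, while the two maxima sum to at least $(4\ell+9)c$. This proves (i).

(ii) We use the local indistinguishability of graphs of large girth (Linial, 1992), together with the following theorem of Bollobás (1981): there are cubic graphs of arbitrarily large girth in which every independent set contains at most $6/13$ of the vertices.

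For a cubic graph $G$ with $n$ vertices define a network $N(G)$ as follows. Each vertex $i$ gives a peripheral neuron $x_i$ and a neuron $u_i$ with states $\pm1$ and parent $x_i$. All $x_i$ are equal to one uniform sign $x$, so $D=1$. Each edge $ij$ gives $M:=2\cdot10^8$ neurons with four states and parents $u_i,u_j$.

For arbitrary kernels put $\gamma_i:=\mathbb E(xu_i)$. The two rows of the kernel of $u_i$ have total variation distance $|\gamma_i|$. This kernel is thus a mixture in which a kernel that ignores $x$ has weight $1-|\gamma_i|$. By convexity, $I(u_i;x)\le|\gamma_i|\ln2$. The covariance of $u_i$ and $u_j$ is $\gamma_i\gamma_j$, so Pinsker's inequality gives $H(u_i,u_j)\le2\ln2-\frac12(\gamma_i\gamma_j)^2$.

Let $S:=\{i:|\gamma_i|>1/100\}$, and let $e(S)$ be the number of edges inside $S$. Then

$$\frac J{\ln2}\le3Mn+\sum_i|\gamma_i|-\frac M2\sum_{\text{edges }ij}(\gamma_i\gamma_j)^2\le3Mn+\frac n{100}+|S|-e(S).$$

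The set $S$ contains an independent set of size at least $|S|-e(S)$. For the graphs of Bollobás we obtain $J\le(3M+0.48)\,n\ln2$.

Let $G'$ be the bipartite double cover of such a graph. It is cubic, has $2n$ vertices, and its girth is at least that of $G$. Each local flow is determined by a view of radius $R+1$. If the girth is large enough in terms of $R$, these views have the same distributions in $N(G)$ and $N(G')$. Hence $\mathbb EJ\le(3M+0.48)\,2n\ln2$ in $N(G')$.

On the other hand, let the $u_i$ on one side of $G'$ copy $x$, let those on the other side emit uniform noise, and let the last layer copy. This gives $J=(3M+0.5)\,2n\ln2$ in $N(G')$. We may take $\delta:=0.02/(3M+0.5)$.

(iii) Let $Q\ge q$ and $C:=\ln Q$. The periphery consists of $z$, uniform on $\{0,1\}^m$, and of $x$ and $y$ with $Q$ states. The neuron $x$ is uniform and independent of $z$. The input distribution depends on an index $j\le m$: if $z_j=0$ then $y=x$, and otherwise $y$ is drawn uniformly and independently.

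A chain of $\ell$ neurons with $q$ states leads away from $z$ and ends in a neuron $e$. A neuron $u$ with $Q$ states has the parents $x,e$. Two neurons $w_1,w_2$ with $Q^2$ states have the parents $u,y$. For large $m$, all bandwidths are at least $c$.

Let the chain transmit $z_j$. Let $u$ copy $x$ if $z_j=1$ and emit uniform noise otherwise, and let $w_1,w_2$ copy. The flow of $u$ is $C/2$, and $(u,y)$ is uniform. Thus $J_{\max}\ge\frac92C$ for every $j$.

No ball of radius $R$ contains $z$ together with $x$ or $y$, and the distributions of $z$ and of $(x,y)$ do not depend on $j$. For given seeds the rule therefore chooses the same kernels for all $j$. The bits of $z$ are independent, so $\sum_jI(z_j;e)\le c$. By Pinsker's inequality, the total variation distance between the distribution of $(z_j,e)$ and the product of its marginals is at most $\sqrt{c/(2m)}$ on average over $j$.

The distribution of $(x,y,e,u,w_1,w_2)$ is the image of that of $(z_j,e)$ under a kernel, and its state space does not depend on $m$. Entropy is uniformly continuous. Replacing $(z_j,e)$ by an independent pair therefore changes the flows of $u,w_1,w_2$ by $o(1)$ as $m\to\infty$, on average over $j$ and uniformly in the kernels.

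For an independent pair, $\rho:=H(u\,|\,x,e)$ is unchanged by conditioning on $z_j=0$. The flow of $u$ is at most $C-\rho$. Conditioning on $z_j$ bounds the flow of each $w_i$ by

$$H(u,y)\le\ln2+\tfrac12\cdot2C+\tfrac12(C+c+\rho).$$

The chain contributes at most $\ell c$. Hence some $j$ satisfies

$$\mathbb EJ\le4C+(\ell+1)c+\ln4+o(1).$$

Since $4/4.5<9/10$, the claim follows by choosing first $Q$ and then $m$ large. □
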